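# A Client Gradient Is Worth One Record per Output: The Minimax Error of Server-Only Federated Unlearning for Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

FedRemoval, due to Jin, Chen, Zhang and Li, unlearns a client by one Newton step on the server. The gradient comes from the clients' final reports, and the Hessian is estimated from $n_p$ records held by the server. We determine how far such a method can be improved for a linear head with $d$ features, $K<d$ outputs and squared loss. Records are i.i.d. and jointly Gaussian with arbitrary unknown covariance. Each of the $C$ retained clients has at least $K$ records and reports its final gradient and a $K\times K$ residual matrix.

For unregularized training on $N$ retained records, the server's included, we compute the exact finite-sample minimax error, conditionally on the pooled second moments. It depends on the division of the records only through $M=n_p+CK$. If $M\le d+1$, no rule beats doing nothing in the worst case. Otherwise, when $N\gg M$, every rule leaves about a fraction $(d-K)/(M-K-1)$ of some target's influence. An explicit Newton step attains this constant when $K\ll\min(d,M-d)$. It needs no server data, and its error stays bounded however strongly the target poisons the model. As $N\to\infty$, the lower bound also holds without conditioning, with ridge regularization and with held-out server data.

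## I. Introduction

Federated unlearning removes the influence of a *target* client from a model that it trained together with the *retained* clients. The framework of Jin et al. [1] does this without contacting any client. The model is linear in its weights and the loss is quadratic, so the retrained model is one Newton step away. Their rule, FedRemoval, takes the gradient for this step from the last round of training and the Hessian from the server's own data.

Three matters remain unsettled.

- **Unused information.** The server has one gradient per client, but FedRemoval uses only their sum.
- **Strong poisoning.** An inexact Newton step leaves an error proportional to the displacement caused by the target. A malicious target chooses that displacement.
- **Optimality.** The analysis in [1] is an upper bound. The closest lower bound, by Xie, Zhang and Li [2], gives the squared-error rate $d/n_p$ up to constants. It concerns the population parameter and a server without per-client gradients.

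We therefore ask:

> *What fraction of a target's influence must remain when the server has only its own records and the clients' final reports?*

We answer this for linear probing, one of the two scenarios of [1], with Gaussian records.

- **An exact lower bound.** We find the conditional minimax error for unregularized least squares (Theorem 1). A client's report is worth exactly $K$ raw records, however many records the client holds.
- **A matching removal rule.** One Hessian estimate is nearly minimax for targets of every strength, provided $K\ll\min(d,M-d)$ and $N\gg KM$ (Theorem 3). For $K(K+1)/2$ extra scalars per client, it improves the rate $d/n_p$ to $d/(n_p+CK)$.
- **The limit of FedRemoval.** As $N\to\infty$, the lower bound holds for the protocol of [1] (Theorem 4). Without regularization, if $CK\ll n_p$ and $K\ll d$, a change of step size already makes FedRemoval nearly optimal (Proposition 5).

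Section II sets up the problem, Section III states the results, and Section IV compares them with FedRemoval. Related work and the remaining proofs are in the supplementary material.

## II. Preliminaries

### A. Server-Only Removal

The retained data are $X\in\mathbb R^{N\times d}$ and $Y\in\mathbb R^{N\times K}$. The server holds $n_p\ge0$ of the rows, written $(X_p,Y_p)$. Client $i\in[C]$ holds $n_i\ge K$ rows $(X_i,Y_i)$. Throughout,
$$C\ge1,\qquad 1\le K<d,\qquad N\ge d+K+1,\qquad M:=n_p+CK<N.$$
Matrix norms are Frobenius norms unless marked otherwise.

The retained loss is $L(W)=\|Y-XW\|^2$, and its minimizer $W^-$ is the retrained model. The trained model $\widehat W$ also reflects the target's data. Put $R=Y-X\widehat W$. The *report* of client $i$ is
$$G_i=X_i^\top R_i,\qquad \Lambda_i=R_i^\top R_i .$$
Up to a known factor, $G_i$ is the client's gradient at $\widehat W$. For $K=1$, $\Lambda_i$ is its loss value. FedRemoval does not use $\Lambda_i$, so granting it only strengthens a lower bound.

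A *rule* is a measurable, possibly randomized function of $\widehat W$, the server's records and the reports. The server can compute $G=X^\top R$ and $\Lambda=R^\top R$, but it is not given $H=X^\top X$. The exact update is $U=W^--\widehat W=H^{-1}G$.

We measure the error of a model by its excess retained loss,
$$\mathcal E(W)=L(W)-L(W^-)=\|X(W-W^-)\|^2 .$$
Let $\Delta=G^\top H^{-1}G$. Then $\mathcal E(\widehat W)=\operatorname{tr}\Delta$, which we call the target's *influence*. Also $L(W^-)=\operatorname{tr}(\Lambda-\Delta)$.

### B. Data Model

The rows of $[X\;Y]$ are i.i.d. $\mathcal N(0,\Omega)$, with $\Omega\succ0$ unknown. The trained model may be any function of the pooled matrix $[X\;Y]^\top[X\;Y]$ and of independent randomness. This covers training to convergence with an arbitrary independent target dataset.

An *instance* is a pair $(S,\widehat W)$, where $S=[X\;R]^\top[X\;R]\succ0$. It fixes the retained loss and the trained model. Gaussian data are invariant under rotations of $\mathbb R^N$. Hence, given the instance, $[X\;R]$ is a uniformly rotated matrix with Gram matrix $S$. In Theorem 1, Corollary 2 and Theorem 3, expectations refer to this conditional law.

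Every instance arises from some target. Indeed, the $K$ records $X_f=-G^\top$, $Y_f=X_f\widehat W+I$ make $\widehat W$ the joint minimizer. The server can compute these records, so revealing this target's data does not affect our lower bounds.

## III. Optimal Server-Only Removal

### A. Reports as Records

Rotate the records of client $i$ so that its residuals vanish outside the first $K$ rows. These rows can be taken to have features $\Lambda_i^{-1/2}G_i^\top$ and residuals $\Lambda_i^{1/2}$. The report reveals them completely, while the other $n_i-K$ rows contribute nothing to it. The server thus sees $M$ rows in total, with feature Gram matrix
$$F=X_p^\top X_p+\sum_{i=1}^C G_i\Lambda_i^{-1}G_i^\top .$$

These rows are not an ordinary sample, because they carry all of the residual. The matrix $F$ contains the part $G\Lambda^{-1}G^\top$ of the Hessian in full, and only a random sketch of the rest.

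### B. Proposed Removal

For $M\ge d+2$, put
$$\kappa=\frac{d-K}{M-d-1}.$$
Our rule keeps the known part of the Hessian and inflates the sketched part.

> **Algorithm 1 (FisherRemoval).**
> 1. Compute $G$, $\Lambda$ and $F$ from the retained reports and the server's records.
> 2. Set $\alpha=(1+\kappa)(N-d)/(M-d)$.
> 3. Set $\widehat H=G\Lambda^{-1}G^\top+\alpha\,(F-G\Lambda^{-1}G^\top)$.
> 4. Return $\widehat W+\widehat H^{-1}G$.

### C. Theoretical Properties

For $K\times K$ matrices $0\prec\Delta\prec\Lambda$, define
$$\mathcal R(\Delta,\Lambda)=\inf_{\text{rules }A}\ \sup\ \mathbb E\,\mathcal E(A),$$
where the supremum is over instances with these two matrices. The rule may depend on both.

Let $J$ be the Gram matrix of the first $N-M$ rows of a uniform orthonormal $K$-frame in $\mathbb R^{N-d}$. This matrix beta variable satisfies $0\preceq J\preceq I$ and $\mathbb EJ=\frac{N-M}{N-d}I$.

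**Theorem 1 (Exact minimax error).** *If $M\le d+1$, then $\mathcal R(\Delta,\Lambda)=\operatorname{tr}\Delta$. If $M\ge d+2$, then, with $D=\Delta^{-1}-\Lambda^{-1}$,*
$$\mathcal R(\Delta,\Lambda)=\operatorname{tr}\Delta-\mathbb E\operatorname{tr}\big(\Delta^{-1}+\kappa D^{1/2}JD^{1/2}\big)^{-1}.$$

When $N\gg KM$, the matrix $J$ is close to $I$. Setting $J=I$ in the formula gives
$$\Phi=\kappa\operatorname{tr}\Big[\Delta\big(\Lambda+\kappa(\Lambda-\Delta)\big)^{-1}(\Lambda-\Delta)\Big],$$
which is also defined for singular $\Delta$. For one output,
$$\frac1\Phi=\frac{M-2}{d-1}\cdot\frac1{\mathcal E(\widehat W)}+\frac{M-d-1}{d-1}\cdot\frac1{L(W^-)} .$$
The worst case over targets is governed by
$$\rho=\frac{d-K}{\max\{M,d+1\}-K-1},$$
which equals $\kappa/(1+\kappa)$ when $M\ge d+2$.

**Corollary 2 (Unremovable fraction).** *Let $M\ge d+2$. Every rule satisfies*
$$\sup_{\text{instances with }\Delta\ne0}\ \frac{\mathbb E\,\mathcal E(A)}{\mathcal E(\widehat W)}\ \ge\ \frac{N-M}{N-d}\,\rho .$$
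*Moreover, $\big(1-K\frac{M-d}{N-d}\big)\Phi\le\mathcal R(\Delta,\Lambda)\le\Phi$ whenever $0\prec\Delta\prec\Lambda$.*

The rule that attains Theorem 1 uses $\Delta$, which a real server does not know. Algorithm 1 does not need it.

**Theorem 3 (One rule for all targets).** *There is an absolute constant $c_0$ such that, if $M\ge d+2K+16$, the output $A$ of Algorithm 1 satisfies on every instance*
$$\mathbb E\,\mathcal E(A)\le\Big(1+\frac{c_0K}{d-K}+\frac{c_0K}{M-d}\Big)\Phi,
\qquad
\Phi\le\min\big\{\rho\,\mathcal E(\widehat W),\ \kappa\,L(W^-)\big\}.$$

The bound $\kappa L(W^-)$ does not involve the target, so it holds under arbitrarily strong poisoning.

In [1], the server's records are outside the training objective, and the objective has a ridge term. The lower bound survives both changes. It also survives when we drop the conditioning and fix the target in advance.

**Theorem 4 (Lower bound for the original protocol).** *Fix $d,K,C,n_p$ and $\mu\ge0$. Let the clients hold $N$ i.i.d. $\mathcal N(0,\Omega)$ records, and let the server hold $n_p$ further independent records with the same law. Put $L_\mu(W)=\|Y-XW\|^2+N\mu\|W\|^2$, using the clients' records only. Let $\widehat W$ minimize $L_\mu(W)+Nh\|W\|^2$, where the target's loss $Nh\|W\|^2$ is known to the server. Then*
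$$\liminf_{N\to\infty}\ \inf_A\ \sup_{\Omega\succ0,\ h>0}\ \mathbb E\,\frac{L_\mu(A)-\min L_\mu}{L_\mu(\widehat W)-\min L_\mu}\ \ge\ \rho .$$

The proofs are in supplementary material B. The hard instances share the same trained model, total gradient and residuals. They differ by a triangular change of features, which moves the retrained model. To make progress, the server must estimate this change by a regression with $d-K$ covariates and $M-K$ observations. The factor $\kappa$ is the prediction risk of that regression.

### D. Analysis

- **Communication and storage.** Each client adds $K(K+1)/2$ scalars to its $dK$ gradient entries. Algorithm 1 uses no earlier model and no message from the target.
- **The extra scalars are needed when $n_p=0$.** Replacing $(X,R)$ by $(tX,R/t)$ preserves every gradient and divides $U$ by $t^2$. As $t\to\infty$, the relative error of any fixed nonzero update diverges. By Fatou's lemma, a rule that sees only $\widehat W$ and the gradients has worst-case relative error at least $1$.
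- **Scope.** The lower bounds range over all covariances, including ill-conditioned ones. The upper bounds use joint Gaussianity and are not claimed for one-hot labels. As in [1], the guarantee is closeness to retraining rather than indistinguishability from it.

## IV. Comparison to FedRemoval

For a linear head with $\mu=0$, FedRemoval with an exact inner solve is the case $\lambda=1$ of
$$\widehat W+\lambda\,(N\widehat\Sigma)^{-1}G,\qquad \widehat\Sigma=X_p^\top X_p/n_p .$$
The next calculation is standard for Hessian sketches [12], [13].

**Proposition 5.** *In the setting of Theorem 4, let $\mu=0$ and $n=n_p\ge d+4$. As $N\to\infty$, the expected relative error of this rule tends, uniformly in $\Omega$ and $h$, to*
$$1-\frac{2\lambda n}{n-d-1}+\frac{\lambda^2n^2(n-1)}{(n-d)(n-d-1)(n-d-3)} .$$
*This is minimized at $\lambda=\frac{(n-d)(n-d-3)}{n(n-1)}$, where it equals $\frac{d+1+2/(n-d-1)}{n-1}$.*

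*Proof.* Whiten the features and put $\bar H=H/N$. The relative error is $\|(\lambda\bar H^{1/2}\widehat\Sigma^{-1}\bar H^{1/2}-I)v\|^2$, where $v=H^{1/2}U/\|H^{1/2}U\|$. The pair $(\bar H,v)$ is independent of $\widehat\Sigma$. The law of $\bar H$ does not depend on $(\Omega,h)$, and $\bar H\to I$ in every $L^p$. Now apply the inverse Wishart moments (F1) of supplementary material B. ∎

For large $d$ with $\gamma=d/n_p<1$, FedRemoval leaves the fraction $1-2(1-\gamma)^{-1}+(1-\gamma)^{-3}$. This is worse than doing nothing when $n_p<(2+\sqrt2)d$. The best step size leaves the fraction $\gamma$, which matches Theorem 4 when $CK\ll n_p$ and $K\ll d$.

The table evaluates these formulas for $d=512$, $K=10$, $n_p=2000$ and $N\to\infty$.

| Fraction of influence left | $C=5$ | $C=1000$ |
|---|---|---|
| FedRemoval | 0.744 | 0.744 |
| FedRemoval with the best step size | 0.257 | 0.257 |
| Lower bound $\rho$ | 0.246 | 0.042 |

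## V. Conclusion

For Gaussian least squares, the error of server-only removal from final reports is set by the count $n_p+CK$. With few clients, the worst-case relative error of FedRemoval can be improved by little more than a change of step size. With many clients, their reports can replace the server's dataset. Matching upper bounds for classification labels and for ridge regularization remain open.

## Supplementary Material

### A. Related Work

1. **Newton-step removal.** FedRemoval builds on [3] and [4]. Removal is exact if clients supply their full Gram matrices [5], at a cost of order $d^2$ numbers per client.

2. **Lower bounds for unlearning.** The closest result is [2], where the unlearner holds the trained model, the forget set and a subsample of the retained data. Its lower bound has unspecified constants and assumes $d\lesssim\min(\sqrt N,n_p)$ and a bounded shift. We bound the distance to the retrained model itself, obtain exact constants, cover $n_p<d$, and allow per-client reports. The bounds in [6] and [7] concern memory.

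3. **Gradients as curvature.** Estimating a Hessian by outer products of gradients is classical [8]. The idea has been refined by per-sample normalization [9] and applied to unlearning [10]. It can fail under misspecification or away from the optimum [11], and a poisoned model is far from the retained optimum. Algorithm 1 corrects for this displacement by treating $G\Lambda^{-1}G^\top$ separately.

4. **Sketching and decision theory.** Ahfock et al. [13] show that sketching the whole problem gives an error proportional to the residual sum of squares, while sketching only the Hessian gives one proportional to the explained sum of squares. They also combine the two estimators, which anticipates the two-term form of $\Phi$. Lower bounds for sketched least squares appear in [14], and the exact minimax risk of ordinary regression in [15]. Lemma 8 is a version of the classical Hunt–Stein argument [16]. Our contribution is to identify federated reports with a sketch that contains the residual space, and to solve the resulting minimax problem over all rules.

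### B. Minimax Error Bounds

#### 1) Standard facts

Let $\Psi$ be a $q\times q$ Wishart matrix with $\nu$ degrees of freedom and identity scale.

**(F1)** [17] If $\nu\ge q+2$, then $\mathbb E\Psi^{-1}=I/(\nu-q-1)$. If $\nu=q+1$, then $\mathbb E\operatorname{tr}\Psi^{-1}=\infty$. If $\nu\ge q+4$, then
$$\mathbb E\Psi^{-2}=\frac{\nu-1}{(\nu-q)(\nu-q-1)(\nu-q-3)}I.$$

**(F2)** If $\nu\ge2q+16$, the $L^8$ norms of $\|\Psi/\nu-I\|_{\rm op}$ and $\|(\Psi/\nu)^{-1}\|_{\rm op}$ are $O(\sqrt{q/\nu})$ and $O(1)$, with absolute constants. This follows by integrating the tail bounds in [18, Thm. 4.6.1] and [19, Prop. 10.4].

**(F3)** [20] Let $\Gamma$ be a solvable, hence amenable, locally compact group with left Haar measure $m$. For every compact $\mathcal K\subset\Gamma$ and $\varepsilon>0$, there is a compact $\mathcal F$ with $m(\mathcal F)>0$ and $m(\mathcal K\mathcal F)\le(1+\varepsilon)m(\mathcal F)$.

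**(F4)** [21] Fix $a$ and $b$. The first $a$ rows of a uniform $b$-frame in $\mathbb R^n$, multiplied by $\sqrt n$, converge in total variation to a standard Gaussian matrix as $n\to\infty$.

#### 2) Some technical lemmas

Put $q=d-K$. From now on, subscripts $1$ and $2$ on $X,Z,U$ and $a$ denote feature blocks of sizes $K$ and $q$.

**Lemma 6 (Canonical form).** *After an invertible change of features that depends only on $S$,*
$$X=[\,\bar R\mathsf c+V\mathsf s,\ \ X_2\,],\qquad R=\bar R\Lambda_0 .$$
*Here $[\bar R\;V\;X_2]$ is a uniform $(d+K)$-frame, $\Lambda_0$ is invertible, and $\mathsf c\succeq0$, $\mathsf s\succ0$ are diagonal with $\mathsf c^2+\mathsf s^2=I$. In these coordinates,*
$$H=I,\qquad G=U=\begin{bmatrix}U_1\\0\end{bmatrix},\qquad U_1=\mathsf c\Lambda_0,\qquad \Delta=U_1^\top U_1,\qquad\Lambda=\Lambda_0^\top\Lambda_0 .$$
*There is also an $(M-K)$-frame $Q_0$, depending only on $R$, with the following properties.*

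*(a) In any feature coordinates, the server's input is a function of $(\widehat W,R,G,Q_0^\top X)$, and $F=G\Lambda^{-1}G^\top+X^\top Q_0Q_0^\top X$.*

*(b) In canonical coordinates, $Q_0^\top X=[Z_1\mathsf s,\ Z_2]$. The matrix $Z=[Z_1\;Z_2]$ is independent of $R$ and is distributed as the first $M-K$ rows of a uniform $d$-frame in $\mathbb R^{N-K}$.*

*Proof.* Choose an orthonormal basis $[X_1\;X_2]$ of $\operatorname{col}X$ such that $\operatorname{col}X_1$ contains the projection of $\operatorname{col}R$ onto $\operatorname{col}X$. Then $X_2^\top R=0$. Let $\bar R$ be an orthonormal basis of $\operatorname{col}R$. By a singular value decomposition, rotate $X_1$ and $\bar R$ so that $X_1^\top\bar R=\mathsf c$ is diagonal and nonnegative. Its entries are below $1$ because $S\succ0$. Set $\mathsf s=(I-\mathsf c^2)^{1/2}$ and $V=(X_1-\bar R\mathsf c)\mathsf s^{-1}$. All coefficients can be chosen as functions of $S$, so the resulting frame is uniform.

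Let $Q$ be block diagonal with blocks $I_{n_p}$ and $R_i\Lambda_i^{-1/2}$. Each $\Lambda_i$ is almost surely invertible because $n_i\ge K$. Thus $Q$ is an $M$-frame whose span contains $\operatorname{col}R$. Let $Q_0$ be an orthonormal basis of the complement of $\operatorname{col}R$ in this span. Then
$$QQ^\top X=R\Lambda^{-1}G^\top+Q_0Q_0^\top X .$$
Together with $R$ and $\widehat W$, this matrix determines the reports and the server's records. Also $F=X^\top QQ^\top X$. This proves (a).

Given $R$, the frame $[V\;X_2]$ is uniform in $(\operatorname{col}R)^\perp$. Taking $Z=Q_0^\top[V\;X_2]$ proves (b). ∎

For $M\ge d+1$, the matrix $Z_2$ has full column rank almost surely. Write $Z_2=OT$, where $O$ has orthonormal columns and $T$ is upper triangular with positive diagonal. Define
$$\xi=Z_2^+Z_1,\qquad Z_\perp=Z_1-Z_2\xi,\qquad J=I-Z_\perp^\top Z_\perp .$$
We set $\kappa=\infty$ when $M=d+1$. In that case $N-M\ge K$, so the next lemma gives $J\succ0$ almost surely.

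**Lemma 7 (The hidden regression error).** *Let $M\ge d+1$. The matrix $J$ has the law stated in Section III-C. Given $(O,T,Z_\perp)$, the law of $\xi$ is symmetric about zero. For every nonzero $v\in\mathbb R^K$,*
$$\mathbb E\big[\|\xi v\|^2\mid O,Z_\perp\big]=\kappa\,v^\top Jv .$$
*If $Z$ is instead a standard Gaussian matrix, the last two claims hold with $I$ in place of $J$.*

*Proof.* Regard $Z$ as the top rows of a uniform frame $[V\;X_2]$ in $\mathbb R^{N-K}$, and condition on $X_2$. Then $V$ is a uniform $K$-frame in $(\operatorname{col}X_2)^\perp$, which has dimension $N-d$. Split this space orthogonally as $\mathcal A\oplus\mathcal B$, where
$$\mathcal A=\{(z,0):Z_2^\top z=0\}.$$
The dimensions of $\mathcal A$ and $\mathcal B$ are $M-d$ and $N-M$.

The $\mathcal A$-component of $V$ is $(Z_\perp,0)$, and its conditional law depends only on $O$. The $\mathcal B$-component $V_{\mathcal B}$ has Gram matrix $J$, which gives the law of $J$. Given $X_2$ and $Z_\perp$, the law of $V_{\mathcal B}$ is invariant under orthogonal maps of $\mathcal B$.

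The map $\mathcal L=[Z_2^+\;0]$ vanishes on $\mathcal A$ and satisfies $\mathcal LX_2=I_q$. Hence $\xi=\mathcal LV_{\mathcal B}$ has a symmetric conditional law. The squared Frobenius norm of $\mathcal L$ restricted to $\mathcal B$ is $\operatorname{tr}(T^\top T)^{-1}-q$. Therefore
$$\mathbb E\big[\|\xi v\|^2\mid X_2,Z_\perp\big]=\frac{\operatorname{tr}(T^\top T)^{-1}-q}{N-M}\;v^\top Jv .$$

By left invariance of $Z_2$, the matrix $T$ is independent of $O$, and hence of $(O,Z_\perp)$. Represent $X_2$ as an orthonormalized Gaussian matrix. Then $\operatorname{tr}(T^\top T)^{-1}-q$ has the law of $\operatorname{tr}(\Psi^{-1}\Psi')$, where $\Psi,\Psi'$ are independent $q\times q$ Wishart matrices with $M-K$ and $N-M$ degrees of freedom. By (F1), its mean is $(N-M)\kappa$.

For Gaussian $Z$, the columns of $\xi$ given $(Z_2,Z_\perp)$ are independent $\mathcal N(0,(T^\top T)^{-1})$. Again $T$ is independent of $(O,Z_\perp)$, and (F1) applies. ∎

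Let $\Gamma$ be the group of $d\times d$ matrices
$$b=\begin{bmatrix}I_K&0\\ \beta&T'\end{bmatrix},$$
where $\beta$ is arbitrary and $T'$ is upper triangular with positive diagonal. Exchanging the two blocks makes every element upper triangular, so $\Gamma$ is solvable.

**Lemma 8 (Averaging over the group).** *Let $(\tau,\mathcal I)$ be random with $\tau\in\Gamma$, and let $U\in\mathbb R^{d\times K}$ be a function of $\mathcal I$. Suppose that*
$$v<v^*:=\mathbb E\inf_{a\in\mathbb R^{d\times K}}\mathbb E\big[\|\tau^{-1}a-U\|^2\mid\mathcal I\big].$$
*Then there are $k<\infty$ and a compactly supported distribution $\pi$ on $\Gamma$ with the following property. For independent $b\sim\pi$ and every possibly randomized function $A$,*
$$\mathbb E\min\big\{k,\ \|bA(\tau b,\mathcal I)-U\|^2\big\}\ge v .$$

*Proof.* Take compact sets $\mathcal K_k\uparrow\Gamma$ and put
$$f_k(\mathcal I)=\inf_a\mathbb E\big[\mathbf 1\{\tau\in\mathcal K_k\}\min\{k,\|\tau^{-1}a-U\|^2\}\mid\mathcal I\big].$$
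These functions increase with $k$. Fix $\mathcal I$ and choose $a_k$ within $1/k$ of the infimum. Along a subsequence, either $a_k\to a$ or $\|a_k\|\to\infty$. For each $\tau$, the integrand then tends to $\|\tau^{-1}a-U\|^2$ or to $\infty$. Fatou's lemma and monotone convergence give $\lim_k\mathbb Ef_k\ge v^*$.

Fix $k$ and $\varepsilon>0$ with $\mathbb Ef_k\ge(1+\varepsilon)v$. Apply (F3) to $\mathcal K_k^{-1}$, and let $\pi$ be normalized Haar measure on $\mathcal K_k^{-1}\mathcal F$. Condition on any internal randomness of $A$, and substitute $g=\tau b$. When $\tau\in\mathcal K_k$, the range of $g$ contains $\mathcal F$. The expectation in the lemma is therefore at least
$$\frac1{m(\mathcal K_k^{-1}\mathcal F)}\int_{\mathcal F}\mathbb E\Big[\mathbf 1\{\tau\in\mathcal K_k\}\min\{k,\|\tau^{-1}gA(g,\mathcal I)-U\|^2\}\Big]\,dm(g).$$
For fixed $g$, the matrix $gA(g,\mathcal I)$ is a function of $\mathcal I$. The display is thus at least $\mathbb Ef_k/(1+\varepsilon)\ge v$. ∎

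**Lemma 9 (Newton steps in canonical coordinates).** *Let $M\ge d+1$ and $\alpha>0$, and put $H_\alpha=G\Lambda^{-1}G^\top+\alpha(F-G\Lambda^{-1}G^\top)$. If $\mathsf c\succ0$ or $M-d\ge K$, then almost surely $H_\alpha$ is invertible and*
$$H_\alpha^{-1}G=\begin{bmatrix}I\\-\xi\mathsf s\end{bmatrix}\big(\mathsf c^2+\alpha\,\mathsf s(I-J)\mathsf s\big)^{-1}U_1 .$$

*Proof.* By Lemma 6,
$$H_\alpha=\operatorname{diag}(\mathsf c^2,0)+\alpha[Z_1\mathsf s,\ Z_2]^\top[Z_1\mathsf s,\ Z_2].$$
The second block of the equation $H_\alpha a=G$ gives $a_2=-\xi\mathsf s a_1$. The first block then reads $(\mathsf c^2+\alpha\,\mathsf sZ_\perp^\top Z_\perp\mathsf s)a_1=U_1$. Either hypothesis makes this last matrix positive definite. ∎

#### 3) Proof of Theorem 1

**Lower bound for $M\ge d+1$.** Take a canonical instance with the given $(\Delta,\Lambda)$ and $\widehat W=0$. For $b\in\Gamma$, replace $X$ by $Xb$ and keep $R$. This preserves $\Delta$ and $\Lambda$. It also preserves $G$, because $b^\top U=U$. On the new instance, an update $A$ has error $\|bA-U\|^2$.

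The sketch factors as
$$Q_0^\top Xb=[Z_\perp\mathsf s,\ O]\,\tau b,\qquad
\tau=\begin{bmatrix}I&0\\T\xi\mathsf s&T\end{bmatrix}\in\Gamma .$$
By Lemma 6(a), every rule is a function of $\tau b$ and $\mathcal I=(R,O,Z_\perp)$. Lemma 8 gives $\mathcal R(\Delta,\Lambda)\ge v^*$.

To compute $v^*$, observe that
$$\|\tau^{-1}a-U\|^2=\|a_1-U_1\|^2+\|T^{-1}a_2-\xi\mathsf s a_1\|^2 .$$
By the symmetry in Lemma 7, the choice $a_2=0$ minimizes the conditional expectation. That expectation then equals
$$\|a_1-U_1\|^2+\kappa\operatorname{tr}(a_1^\top\mathsf sJ\mathsf s\,a_1).\tag{1}$$

If $M=d+1$, it is infinite unless $a_1=0$, so $v^*=\operatorname{tr}\Delta$. If $M\ge d+2$, it is minimized at $a_1^*=(I+\kappa\mathsf sJ\mathsf s)^{-1}U_1$, with value
$$f(J)=\operatorname{tr}\Delta-\operatorname{tr}\big[U_1^\top(I+\kappa\mathsf sJ\mathsf s)^{-1}U_1\big].\tag{2}$$

Now $U_1^{-1}U_1^{-\top}=\Delta^{-1}$ and $U_1^{-1}\mathsf s^2U_1^{-\top}=\Delta^{-1}-\Lambda^{-1}=D$. Hence $U_1^{-1}\mathsf s$ is $D^{1/2}$ times an orthogonal matrix. The law of $J$ is invariant under orthogonal conjugation, so $v^*=\mathbb Ef(J)$ is the stated formula.

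**Lower bound for $M\le d$.** Move one record to the server from a client that has more than $K$ records. The old input can be computed from the new one, and $M$ increases by one. Repeat until $M=d+1$, which is possible because $N>d+1$.

**Upper bound.** For $M\le d+1$, return $\widehat W$. Otherwise put $\widehat\Delta=G^\top F^{-1}G$ and use the update
$$F^{-1}G\,\widehat\Delta^{-1}\big((1+\kappa)\Delta^{-1}-\kappa\widehat\Delta^{-1}\big)^{-1}.$$
Its error is unchanged by invertible changes of features, so we may work in canonical coordinates. Lemma 9 with $\alpha=1$ gives $\widehat\Delta=U_1^\top(I-\mathsf sJ\mathsf s)^{-1}U_1$. Consequently,
$$F^{-1}G\,\widehat\Delta^{-1}=\begin{bmatrix}I\\-\xi\mathsf s\end{bmatrix}U_1^{-\top},\qquad
\big((1+\kappa)\Delta^{-1}-\kappa\widehat\Delta^{-1}\big)^{-1}=U_1^\top a_1^* .$$
The update therefore has blocks $a_1^*$ and $-\xi\mathsf s a_1^*$. By (1), its expected error is $\mathbb Ef(J)$. ∎

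#### 4) Proof of Corollary 2

Take $\Delta=\theta\Lambda$ with $0<\theta<1$, so that $\mathsf s^2=(1-\theta)I$. Since $J\preceq I$, equation (2) gives
$$f(J)\ge\frac{\kappa(1-\theta)}{1+\kappa}\operatorname{tr}(U_1^\top JU_1).$$
Taking expectations and letting $\theta\to0$ proves the first claim.

For general $(\Delta,\Lambda)$, put $P=I+\kappa\mathsf s^2$. Lemma 6 gives
$$f(I)=\kappa\operatorname{tr}\big(\Lambda_0^\top\mathsf c^2\mathsf s^2P^{-1}\Lambda_0\big)=\Phi.\tag{3}$$
As the minimum of (1), the function $f$ is monotone and concave, and $f(0)=0$. Hence $\lambda_{\min}(J)\Phi\le f(J)\le\Phi$. Finally, $\lambda_{\min}(J)\ge1-\operatorname{tr}(I-J)$ and $\mathbb E\operatorname{tr}(I-J)=K\frac{M-d}{N-d}$. ∎

#### 5) Proof of Theorem 3

Identity (3) also holds for singular $\Delta$. Entrywise, $\kappa\mathsf c^2\mathsf s^2P^{-1}$ is at most $\rho\,\mathsf c^2$ and at most $\kappa\mathsf s^2$. This gives the two bounds on $\Phi$.

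The error of Algorithm 1 is unchanged by invertible changes of features, so we work in canonical coordinates. Put
$$\Xi=\frac{N-d}{M-d}(I-J),\qquad y=\big((1+\kappa)\mathsf s^2P^{-1}\big)^{1/2},\qquad \Theta=I+y(\Xi-I)y .$$
Since $P=\mathsf c^2+(1+\kappa)\mathsf s^2$, we have $0\prec y\preceq I$. By Lemma 9, the update has blocks
$$a_1=P^{-1/2}\Theta^{-1}P^{-1/2}U_1,\qquad a_2=-\xi\mathsf s a_1 .$$

The block $a_1$ is a function of $Z_\perp$. By Lemma 7 and $J\preceq I$, the expected error given $(O,Z_\perp)$ is at most
$$\|a_1-U_1\|^2+\kappa\|\mathsf s a_1\|^2=\Phi+\|(\Theta^{-1}-I)P^{-1/2}U_1\|^2 .$$
To bound the last term, we use
$$\Theta^{-1}-I=-\Theta^{-1}y(\Xi-I)y,\qquad \Theta\succeq\min\{1,\lambda_{\min}(\Xi)\}I,$$
together with $\|yP^{-1/2}U_1\|^2\le\|yU_1\|^2=(1+1/\kappa)\Phi$. This yields
$$\mathbb E\,\mathcal E(A)\le\big(1+\eta(1+1/\kappa)\big)\Phi,\qquad
\eta=\mathbb E\big[(1+\|\Xi^{-1}\|_{\rm op})^2\|\Xi-I\|_{\rm op}^2\big].$$

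By the Gaussian representation of a uniform frame, $\Xi$ has the law of $\Sigma_b^{-1/2}\Sigma_a\Sigma_b^{-1/2}$. Here $\Sigma_a$ and $\Sigma_b$ are the sample second moments of the first $M-d$ and of all $N-d$ independent standard Gaussian vectors in $\mathbb R^K$. Thus
$$\|\Xi-I\|_{\rm op}\le\|\Sigma_b^{-1}\|_{\rm op}\|\Sigma_a-\Sigma_b\|_{\rm op},\qquad
\|\Xi^{-1}\|_{\rm op}\le\|\Sigma_b\|_{\rm op}\|\Sigma_a^{-1}\|_{\rm op}.$$
Hölder's inequality and (F2) give $\eta\le c_0K/(M-d)$. Since $1/\kappa\le(M-d)/(d-K)$, the theorem follows. ∎

#### 6) Proof of Theorem 4

Additional server records can only help, so assume $M\ge d+1$. Let client 1 be the largest client, so that $n_1\to\infty$. Fix $v<\rho$.

Multiplying all features by $t$ is equivalent to replacing $(\mu,h)$ by $(\mu/t^2,h/t^2)$. It therefore suffices to treat $h=1-\mu$, with $\mu\ge0$ as small as we wish but independent of $N$. Stationarity then reads $\widehat W=G/N$.

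**Step 1: a prior with a density.** Draw $(\mathsf c,\Lambda_0,B)$ from a compactly supported density. On its support, let $\Lambda_0$ and $B\in\mathbb R^{d\times d}$ be invertible, and let the diagonal entries of $\mathsf c$ lie in $[\theta,2\theta]$. Define $\mathsf s$ and $U$ as in Lemma 6.

Build $\tau$, as in the proof of Theorem 1, from an independent standard Gaussian matrix $Z$. Apply Lemma 8 with $\mathcal I=(\mathsf c,\Lambda_0,B,O,Z_\perp)$ and with $U/\|U\|$ in place of $U$. By (1) with $J=I$, we have $v^*>v$ for small $\theta$. We obtain $k$ and $\pi$, neither depending on $N$. Draw $b\sim\pi$ independently and set
$$\bar S=\begin{bmatrix}(bB)^\top bB&(bB)^\top U\\U^\top bB&\Lambda_0^\top\Lambda_0\end{bmatrix}.$$

The map $(bB,\mathsf c,\Lambda_0)\mapsto\bar S$ is polynomial. By Lemma 6, its image contains every positive definite matrix. By Sard's theorem, its Jacobian has full rank somewhere, and hence almost everywhere. For each $b$ its argument has a density, so $\bar S$ has a density.

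Regard $N\bar S$ as the Gram matrix of $[X\;R]$. Put $\widehat W=G/N=B^\top U$, which does not depend on $b$, and put $Y=R+X\widehat W$. The map from $\bar S$ to $[X\;Y]^\top[X\;Y]/N$ is a diffeomorphism of the positive definite cone. Its inverse is obtained from $\widehat W=(H+NI)^{-1}X^\top Y$. The image law $\varpi$ therefore has a density and compact support, and it does not depend on $N$.

**Step 2: an ideal experiment.** Draw the normalized pooled Gram matrix from $\varpi$ and rotate the $N$ records uniformly. Give the server $n_p$ of the records of client 1.

The server's input can be computed from its input in Section II, with those records split off from client 1. For $\mu=0$, an update $A$ has relative error $\|bBA-U\|^2/\|U\|^2$. By (F4), the matrix $\sqrt{N-K}\,Z$ of Lemma 6 is within $o(1)$ of a Gaussian matrix in total variation. The frame $\bar R$ is independent of $(Z,\mathsf c,\Lambda_0,B,b)$ and can be treated as internal randomness. By the choice of $\pi$, every rule has expected relative error, capped at $k$, of at least $v-o(1)$.

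Now let $W_\mu$ minimize $L_\mu$. Then
$$L_\mu(W)-\min L_\mu\ge\|X(W-W_\mu)\|^2 .$$
As $\mu\to0$, we have $W_\mu\to W^-$ uniformly on the support of $\varpi$. The denominator of the relative error, divided by $N$, converges uniformly to $\|U\|^2$, which is bounded away from zero. Hence, for any $\varepsilon>0$, a small enough $\mu$ lowers the capped relative error by at most $\varepsilon$, uniformly in $W$ and $N$.

**Step 3: the real experiment.** Draw $\Omega\sim\varpi$ and sample as in the theorem. The server's input and the error function depend only on the clients' Gram matrices and the server's records. We show that the joint law of these objects is within $o(1)$ of the ideal one in total variation.

First replace the server's fresh records by $n_p$ records of client 1. Let $S_1$ be the Gram matrix of all records of that client. Given $S_1$, (F4) shows that the substituted records are within $o(1)$ of i.i.d. $\mathcal N(0,S_1/n_1)$ records. Also $S_1/n_1\to\Omega$ in probability. The replacement thus costs $o(1)$ in total variation. By a linear change of variables, this cost does not depend on $\Omega$.

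After the replacement, the two experiments have the same conditional law given the pooled Gram matrix. In the real experiment, the upper Cholesky factor of the normalized pooled Gram matrix is $T_NT_\Omega$. Here $T_\Omega$ is the Cholesky factor of $\Omega$ and has a density, while $T_N$ is independent of it and tends to $I$ in probability. Translation on the triangular group is continuous in $L^1$. Hence the law of the normalized pooled Gram matrix tends to $\varpi$ in total variation.

The capped error is bounded by $k$, so every rule has Bayes risk at least $v-\varepsilon-o(1)$ in the real experiment. Letting $N\to\infty$, then $\varepsilon\to0$ and $v\uparrow\rho$, completes the proof. ∎
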